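# Nonlinear Synchronization in Small-world Systems and Its Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenratio criterion for synchronization when perturbations have a fixed size and the number of nodes $n$ grows. We treat smooth oscillators whose master stability function, maximized over the attractor, is negative on a bounded interval. In a small world whose nonzero Laplacian eigenvalues lie in a fixed compact part of this interval, small initial errors and parameter mismatches chosen independently of the shortcuts are, with high probability, amplified by at most a constant factor. This holds at every node and for all time, and neither the factor nor the allowed size depends on $n$. For chaotic oscillators such tolerance cannot be had with $O(n)$ edges. For fixed small $\epsilon$ and large $n$, a network with spectrum in the interval needs $n(\ln n)^{\Theta(1/\ln(1/\epsilon))}$ edges to keep all nodes together after independent random errors of size $\epsilon$, and $n^{1+\Theta(1/\ln(1/\epsilon))}$ edges after arbitrary ones. Small worlds with evenly distributed shortcuts attain both laws. We also construct an oscillator for which the same laws govern eventual synchronization.

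---

Barahona and Pecora [1] used the master stability function [2] to reduce the synchronizability of a network to a bound on the ratio of two Laplacian eigenvalues. They found that random shortcuts, which turn a ring lattice into a small world (SW) [3], bring this ratio below threshold, and they proposed the number of edges required as the *cost* of synchronization. By their criterion the least cost is linear in the number of nodes $n$, because random regular graphs of large fixed degree have eigenratio close to one [4]. Bounded-degree expanders have since been put forward as optimal synchronizers [5].

The criterion concerns infinitesimal perturbations. Diagonalizing the Laplacian controls the Euclidean norm of the error, whereas the linearization requires every node to stay close. The standard argument therefore guarantees a tolerance of only $n^{-1/2}$ per node. Studies of basin stability [6] have shown that linear and nonlinear rankings of networks can differ. Rigorous nonlinear results exist for couplings that synchronize whenever they are strong enough [7], and for Kuramoto oscillators, which synchronize globally on good expanders [8]. Master stability functions for mismatched oscillators, including those on SW networks, use the linearized equations [9]. Sclosa and Tanzi [10] control all but a vanishing fraction of the nodes of a dense quasirandom graph, given a contracting mean-field limit. These results leave open whether a large sparse network that passes the eigenratio test tolerates errors of a fixed size at all its nodes.

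In this paper we prove that SW networks do, arbitrarily close to the linear threshold, when the errors and mismatches are independent of the shortcuts (Theorem 1). The threshold is that of the least stable orbit on the attractor. We then determine the cost of such tolerance for chaotic oscillators, up to a constant factor in the exponent, and find that it is superlinear (Theorem 2). Cheaper networks, including all bounded-degree expanders, lose synchrony at least temporarily. For a suitably constructed oscillator they lose it forever (Theorem 3).

Consider the system
$$\dot x_i=F(x_i)+f_i(x_i)-\sum_{j=1}^nG_{ij}H(x_j),\qquad x_i\in\mathbb R^m. \tag{1}$$
Here $G$ is the Laplacian of symmetric weights $W_{ij}\ge0$, with eigenvalues $0=\theta_0\le\theta_1\le\dots\le\theta_{\max}$. It includes the coupling strength, so an unweighted network has $W_{ij}\in\{0,\sigma\}$. The maps $F,H$ are $C^2$ with bounded first and second derivatives, and the $C^1$ fields $f_i$ describe parameter mismatch.

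We assume that the flow $X_t$ of $F$ has a compact, asymptotically stable invariant set $\mathcal A$. Let $\Phi_\alpha(t,x)$ be the propagator of $\dot\xi=[DF(X_tx)-\alpha DH(X_tx)]\xi$. Our standing hypothesis is that, for some $0<\alpha_1<\alpha_2<\infty$,
$$\lambda(\alpha):=\lim_{t\to\infty}\frac1t\ln\max_{x\in\mathcal A}\|\Phi_\alpha(t,x)\|<0\qquad(\alpha_1<\alpha<\alpha_2). \tag{2}$$
The maximum over $\mathcal A$ excludes transversally unstable orbits, which cause bursts even between two oscillators [11]. A network is *admissible* if $\alpha_1<\theta_1\le\theta_{\max}<\alpha_2$. It can be made so by tuning the coupling exactly when $\theta_{\max}/\theta_1<\beta\equiv\alpha_2/\alpha_1$.

A small world consists of a fixed *pristine* graph and independent random shortcuts between the remaining pairs, all edges having a deterministic weight $\sigma$. The pristine graph of [1] is the $k$-cycle, in which nodes at ring distance at most $k$ are joined. By *$(\epsilon,\mu)$-data*, where $\epsilon>0$ and $0\le\mu\le\epsilon$, we mean initial states within $\epsilon$ of one point of $\mathcal A$, together with mismatches satisfying $|f_i|,\|Df_i\|\le\mu$. We write $y=n^{-1}\sum_ix_i$.

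**Theorem 1.** *Fix $[a,b]\subset(\alpha_1,\alpha_2)$ and $\Gamma\ge1$. There are $K,\gamma>0$, depending only on these and on the oscillator, with the following property. Consider a small world on $n\ge2$ nodes of either kind:*

*(a) a $k$-cycle with any $k\ge1$, any common shortcut probability $p$, and any $\sigma$;*

*(b) a pristine graph whose balls of radius $r\ge1$ have at most $\Gamma r^\Gamma/\sigma$ nodes, with shortcut probabilities at most $\Gamma/(\sigma n)$ and with $\sigma\le\Gamma/\ln n$.*

*Fix $(\epsilon,\mu)$-data with $\epsilon\le K^{-2}$ before the shortcuts are drawn. Outside an event of probability at most $n^{-10}$, the condition $a\le\theta_1\le\theta_{\max}\le b$ implies*
$$\max_i|x_i(t)-y(t)|\le K\max(\epsilon e^{-\gamma t},\mu)\qquad\text{for all }t\ge0. \tag{3}$$

Case (a) is the model of [1], with no restriction on its parameters. Case (b) allows lattices of any dimension, Erdős–Rényi graphs and block models. The degrees may differ by constant factors, and the data may be correlated along the lattice in any way.

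For $a<b$, the spectral condition in (a) holds with high probability if $\sigma=(a+b)/(2pn)$ and $pn$ is a large multiple of $k+\ln n$. Indeed, the nonzero eigenvalues of $\mathbb EG/\sigma$ lie in $[pn,pn+4k]$, and the matrix Bernstein inequality [12] bounds the deviation by $O(\sqrt{pn\ln n}+\ln n)$.

The difficulty in proving (3) is that the state depends on the shortcuts, and a chaotic trajectory keeps producing new error patterns. We will show that these patterns, over all time, stay close to a list of polynomially many vectors. The list can be chosen without seeing the shortcuts at a given node, so those shortcuts average every pattern well. This combines leave-one-out analysis [13] with the squeezing argument used to bound attractor dimensions [14].

Below, $c$ and $C$ denote positive constants that depend only on the oscillator and on $[a,b]$. They do not depend on $K$, which is always taken large. For $z=(z_i)$ we write $|z|=(|z_i|)$, $\|z\|_\infty=\max_i|z_i|$ and $\|z\|_2^2=\sum_i|z_i|^2$. Fix $\kappa\in(0,1)$ with $(1-\kappa)a>\alpha_1$, and put
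$$\mathcal L_M(y)=\mathrm{Id}\otimes DF(y)-M\otimes DH(y).$$

**Lemma 1.** *There are $\gamma,\delta_0>0$ such that every path $y$ with $\operatorname{dist}(y(0),\mathcal A)\le\delta_0$ and $|\dot y-F(y)|\le\delta_0$ stays within distance $1$ of $\mathcal A$. Moreover, for every symmetric $M$ with spectrum in $[(1-\kappa)a,b]$, the propagator of $\mathcal L_M(y)$ from time $t'$ to time $t\ge t'$ has Euclidean norm at most $Ce^{-3\gamma(t-t')}$.*

*Proof.* By asymptotic stability, such paths remain in any prescribed neighborhood of $\mathcal A$ when $\delta_0$ is small. Diagonalizing $M$ orthogonally reduces the second claim to a scalar $\alpha$. By (2) there is a time $T_\alpha$ with $\|\Phi_\alpha(T_\alpha,\cdot)\|\le1/4$ on $\mathcal A$. By continuity, the propagator over any interval of length $T_\alpha$ has norm at most $1/2$ for nearby parameters and small $\delta_0$. Iterate this bound, and cover $[(1-\kappa)a,b]$ by finitely many such neighborhoods. ∎

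Let $h(t)$ be the right side of (3), so that $h\le1/K$ and $\mu\le h/K$. Set $z_i=(x_i-y)/h$. Then $\sum_iz_i=0$ and $\|z(0)\|_\infty\le2/K$. Call a solution *confined* up to time $t$ if $\|z\|_\infty\le1$ on $[0,t]$. By continuity, (3) follows if $\|z\|_\infty\le1/2$ holds as long as the solution is confined.

Equation (1) becomes
$$\dot y=F(y)+\bar{\mathcal R},\qquad \dot z=[\mathcal L_G(y)-\dot h/h]z+N, \tag{4}$$
where
$$\begin{aligned}\mathcal R_i&=F(y+hz_i)-F(y)-hDF(y)z_i+f_i(y+hz_i),\\ \mathcal S_i&=H(y+hz_i)-H(y)-hDH(y)z_i,\end{aligned}$$
$\bar{\mathcal R}$ is the mean of the $\mathcal R_i$, and $N=(\mathcal R-\bar{\mathcal R}-G\mathcal S)/h$.

Suppose that the nonzero spectrum of $G$ lies in $[a,b]$. Then $G_{ii}\le b$, so $G$ is bounded in both norms. On confined states Taylor's theorem gives
$$\begin{gathered}|\bar{\mathcal R}|+\|N\|_\infty\le C/K,\qquad \|N\|_2\le C\|z\|_2/K+\sqrt n\,\mu/h,\\ \sqrt n\,|\bar{\mathcal R}-\bar{\mathcal R}'|+\|N-N'\|_2\le C\|z-z'\|_2/K+C\sqrt n\,|y-y'|.\end{gathered} \tag{5}$$
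The last line compares two states with the same $G$ and $h$.

Lemma 1 therefore applies to $y$. Since $0\le-\dot h/h\le\gamma$, the propagators of $\mathcal L_M-\dot h/h$ decay at rate $2\gamma$. By variation of constants and Gronwall's inequality, if $\dot\xi=[\mathcal L_M-\dot h/h]\xi+E$, then
$$\|E\|_2\le c_0\|\xi\|_2+g(t)\quad\Longrightarrow\quad\|\xi(t)\|_2\le C\big[e^{-\gamma t}\|\xi(0)\|_2+g(t)\big] \tag{6}$$
for a small constant $c_0$ and any nondecreasing $g\ge0$.

Let $t_*=\gamma^{-1}\ln(\epsilon/\mu)\in[0,\infty]$ be the time after which $h$ is constant. Applying (6) to $G$ on the vectors of zero sum gives
$$\|z(t)\|_2\le\frac{C\sqrt n}{K}\Big[e^{-\gamma t}+\min\big(1,e^{-\gamma(t_*-t)}\big)\Big]. \tag{7}$$
In particular, $n^{-1}\sum_i|z_i|\le C/K$ on confined solutions.

**Lemma 2.** *Fix the data and $D\ge1$. Let $\mathcal F$ be a family of Laplacians with nonzero spectrum in $[a,b]$, such that*
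$$\|(G-G')v\|_2\le D\|v\|_\infty\qquad\text{for all }G,G'\in\mathcal F\text{ and all }v.$$
*Let $Z$ be the set of states $z(t)$, over all $G\in\mathcal F$ and all $t$ up to which the solution is confined. Then $Z$ has a subset of at most $n^C$ points that comes within Euclidean distance $CD$ of every point of $Z$.*

*Proof.* Compare two confined pieces of solution of duration $T$, possibly on different networks. We require that they run over the same time interval, or that both lie in $[t_*,\infty)$. In either case they have the same $h$. Measure time from their starting points, and put
$$u=\|z-z'\|_2/\sqrt n,\qquad q=|y-y'|,\qquad\rho=D/\sqrt n.$$
Subtracting the two copies of (4) and using (5), we get
$$\begin{aligned}u(t)&\le Ce^{-2\gamma t}u(0)+C\int_0^t(u/K+q+\rho),\\ q(t)&\le q(0)+C\int_0^t(u/K+q).\end{aligned}$$
Gronwall's inequality gives the crude bound $u+q\le C_T[u(0)+q(0)+\rho]$ on $[0,T]$. Inserting it in the terms $u/K$ and applying Gronwall's inequality to $q$ gives
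$$u(T)+q(T)\le(Ce^{-2\gamma T}+C_T/K)\,u(0)+C_T[q(0)+\rho].$$
Fix $T$ large. For all large $K$ we obtain
$$u(T)+q(T)\le\tfrac14u(0)+C_1[q(0)+\rho]. \tag{8}$$

Suppose that the starting points of a collection of pieces have diameter at most $\Delta$ in the metric $u+q$, where $\Delta\ge8C_1\rho$. Since $y\in\mathbb R^m$, we can split the collection into a bounded number $N_0$ of classes within which $q(0)\le\Delta/(8C_1)$. By (8), the endpoints of each class have diameter at most $\Delta/2$.

All confined states form a set of bounded diameter, and $\rho\ge n^{-1/2}$. After $J=O(\ln n)$ successive splittings we therefore have at most $N_0^J\le n^C$ classes of diameter at most $8C_1\rho$. In terms of $z$, each class has Euclidean diameter at most $CD$.

This covers the states at any one time $t\ge JT$, by looking back over $[t-JT,t]$. It also covers the states at *all* times $t\ge t_*+JT$ at once, because the preceding pieces lie in $[t_*,\infty)$. For one time $t<JT$, start from the common initial state, split with $\Delta=8C_1\rho$ at each step, and use the crude bound for the last partial step.

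It remains to combine the times $t<t_*+JT$. By (7), $\|z(t)\|_2\le C$ outside at most two intervals of length $O(\ln n)$, and such states need only one ball. Inside these intervals it suffices to cover a grid of times with spacing $n^{-1/2}$, since $\|\dot z\|_2\le C\sqrt n$. Finally, choose one point of $Z$ from each nonempty covering set. ∎

*Proof of Theorem 1.* For $n$ below any fixed $n_0$, (7) gives $\|z\|_\infty\le1/2$ once $K$ is large. We may thus assume $n\ge n_0$, provided $n_0$ is chosen independently of $K$. We begin with (b).

Fix $\eta>0$. We claim that, for large $n_0$ and $K$ and outside an event of probability $n^{-10}$, the spectral condition implies
$$\|W^r|z|\|_\infty\le\eta\quad\text{as long as the solution is confined}, \tag{9}$$
where $W=W^0+W^r$ separates pristine edges from shortcuts.

Fix a node $i$ and condition on all shortcuts that do not meet it. Let $\mathcal F$ consist of all completions that satisfy the spectral condition. Two of these differ only by stars of total weight at most $b$, so Lemma 2 applies with $D=1+6b$. The resulting list is independent of the shortcuts at $i$.

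Each listed $v$ has $|v_j|\le1$ and $\sum_j|v_j|\le Cn/K$. Hence $(W^r|v|)_i/\sigma$ is a sum of independent variables in $[0,1]$, with mean at most $C\Gamma/(\sigma K)$. Chernoff's bound gives
$$\Pr\big[(W^r|v|)_i\ge\eta/2\big]\le\Big(\frac{C\Gamma}{\eta K}\Big)^{\eta/(2\sigma)}.$$
Since $1/\sigma\ge(\ln n)/\Gamma$, a large $K$ makes the sum of these probabilities over the list and over $i$ at most $n^{-10}$. If $v$ is the listed vector nearest to $z(t)$, the Cauchy–Schwarz inequality gives
$$(W^r|z-v|)_i\le\sqrt{\sigma b}\,CD\le\eta/2$$
for $n\ge n_0$. This proves (9).

We next control the pristine edges with an exponential weight, as in the Combes–Thomas method [15]. Fix $i$ and a large integer $L$, and let $\varrho_j$ be the pristine distance from $i$ to $j$. Put $U=\{j:\varrho_j\le L^2\}$, so that $|U|\le B/\sigma$ with $B=\Gamma L^{2\Gamma}$.

If $|U|>\kappa n$, then $\sigma n\le B/\kappa$, and (7) gives $(W^0|z|)_i\le CB/K$.

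Otherwise the principal submatrix $G_U$ has spectrum in $[(1-\kappa)a,b]$, because $v^TGv\ge a(1-|U|/n)\|v\|_2^2$ for $v$ supported on $U$. Set $\chi_j=e^{-\varrho_j/L}$ on $U$ and $\chi_j=0$ elsewhere. The vector $\xi=(\chi_jz_j)_{j\in U}$ solves $\dot\xi=[\mathcal L_{G_U}-\dot h/h]\xi+E$, with
$$E_j=\chi_jN_j+DH(y)\sum_lW_{jl}(\chi_j-\chi_l)z_l.$$
On pristine edges $|\chi_j-\chi_l|\le2\chi_l/L+e^{-L}$. On shortcuts we use $|\chi_j-\chi_l|\le1$ and (9). Thus
$$\|E\|_2\le\frac CL\|\xi\|_2+C\sqrt{|U|}\,(e^{-L}+\eta+1/K).$$
For large $L$, (6) applies and yields
$$(W^0|z|)_i\le e\sqrt{\sigma b}\,\|\xi\|_2\le C\sqrt B\,(e^{-L}+\eta+1/K).$$

Finally, $G_{ii}\in[(1-1/n)a,b]$. Apply (6) to the single node $i$, with forcing $DH(y)(Wz)_i+N_i$. In both cases above,
$$|z_i|\le CB\,(e^{-L}+\eta+1/K).$$
Choosing $L$, then $\eta$ and $n_0$, and then $K$ makes this at most $1/2$. This proves (b).

For (a) we may assume that the spectral condition has probability greater than $n^{-10}$. We show that the hypotheses of (b) then hold for a constant $\Gamma$ depending only on $a,b$.

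The spectral condition bounds all degrees by $b/\sigma$. Hence $2k\le b/\sigma$, which gives the required bound on balls. The expected number of edges is at least $n$, so the probability of having at most half that number is $e^{-\Omega(n)}$. The expectation is therefore at most $bn/\sigma$, and $p\le4b/(\sigma n)$.

Suppose that $\sigma>\Gamma/\ln n$, so that $k=O(\ln n)$. Cut the ring into two arcs of nearly equal length. The condition $\theta_1\ge a$ requires weight at least $an/5$ across the cut, of which the ring supplies only $\sigma k(k+1)=O(\ln n)$. So at least $an/(6\sigma)\ge cn$ shortcuts must cross, and Chernoff's bound forces $p\ge a/(3\sigma n)$.

Now count the shortcuts from each node of the first arc to the second arc. These counts are independent binomial variables with means between $c/\sigma$ and $C/\sigma$. Each equals $\lfloor b/\sigma\rfloor+1$ with probability at least $e^{-C/\sigma}$, which exceeds $n^{-1/2}$ for large $\Gamma$. The degree bound then has probability at most $e^{-\sqrt n/3}$, a contradiction. ∎

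Could a sparser network do as well? We now take identical oscillators, $f_i=0$, and assume that they are chaotic. Call $x^*\in\mathcal A$ *sensitive* if there are $\delta,C_*>0$ such that, for every small $\epsilon$, some $x'$ and $T$ satisfy
$$|x'-x^*|\le\epsilon/2,\qquad 0\le T\le C_*\ln(1/\epsilon),\qquad|X_Tx'-X_Tx^*|\ge3\delta.$$
Almost every point is sensitive for any ergodic measure with a positive Lyapunov exponent. To see this, take a return time $T$ of order $\ln(1/\epsilon)$ to a set of positive measure on which the local unstable manifolds [16] have uniform size and backward contraction, and pull back a point of the unstable manifold.

Fix a sensitive $x^*$ and its $\delta$. We say that a solution *holds synchrony* if $\max_{i,j}|x_i-x_j|$ never exceeds $\delta$ and tends to zero. We define two costs, each the least mean degree of an admissible weighted network on $n$ nodes, where the degree counts edges regardless of weight:

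- For $d_{\rm typ}(n,\epsilon)$, the network must hold synchrony with probability at least $1/2$ when the initial states are independent and uniform in the $\epsilon$-ball about $x^*$.
- For $d_{\rm all}(n,\epsilon)$, it must hold synchrony for all initial states in that ball.

From now on, constants may also depend on $x^*$ and $\delta$.

**Theorem 2.** *Assume (2), and let $x^*$ be sensitive. There are $c,C>0$ such that, for every sufficiently small $\epsilon$ and all $n\ge n_1(\epsilon)$,*
$$\begin{aligned}(\ln n)^{c/\ln(1/\epsilon)}&\le d_{\rm typ}(n,\epsilon)\le(\ln n)^{C/\ln(1/\epsilon)},\\ n^{c/\ln(1/\epsilon)}&\le d_{\rm all}(n,\epsilon)\le n^{C/\ln(1/\epsilon)}.\end{aligned} \tag{10}$$
*For admissible networks with mean degree below the first lower bound, the probability of holding synchrony tends to zero as $n\to\infty$. Both upper bounds are achieved by a cycle with shortcuts given by random permutations.*

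*Proof of the lower bounds.* A group of nodes that start with nearly the same error follows its own chaotic orbit until the rest of the network can influence it. We make this precise with a propagation estimate of Lieb–Robinson type [17].

The matrix $Q=\mathrm{Id}-G/(2\alpha_2)$ is symmetric and stochastic, with diagonal at least $1/2$. For $\bar x\in\{x^*,x'\}$, put $e_j(t)=|x_j(t)-X_t\bar x|$. Equation (1) gives $\dot e\le CQe$ entrywise, almost everywhere in time. Therefore
$$e_i(T)\le\sum_{r\ge0}\frac{\tau^r}{r!}\,(Q^re(0))_i,\qquad\tau=C\ln(1/\epsilon). \tag{11}$$
Set $R=\lceil6\tau\rceil$ and $\zeta=\epsilon e^{-\tau}$. Since $e_j(0)\le2\epsilon$, the terms with $r>R$ contribute at most $2\epsilon$.

Let the mean degree be at most $d$, where $d\ge1$. Call a node a *hub* if its degree exceeds $\Delta=2(R+1)d/\zeta$. The walk with transition matrix $Q$ preserves the uniform distribution. From a uniform start, it thus meets a hub at one of the times $0,\dots,R$ with probability at most $\zeta/2$. By Markov's inequality this probability is at most $\zeta$ for at least half of the starting nodes. Call these nodes *good*.

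For good $i$, let $S_i$ be the ball of radius $R$ about $i$ in the graph with the hubs deleted. Then $|S_i|\le\Delta^{R+1}$, and a greedy choice gives at least $n/(2\Delta^{2R+1})$ disjoint sets $S_i$.

Suppose that every node of $S_i$ starts within $\zeta$ of $\bar x$. Then $(Q^re(0))_i\le2\zeta$ for $r\le R$, so (11) gives $e_i(T)\le4\epsilon$. If this happens in one set for $x^*$ and in another for $x'$, the two centers are at least $3\delta-8\epsilon>\delta$ apart at time $T$.

For $d=n^{1/(2R+2)}$ and large $n$ there are two disjoint sets, and we can prescribe these two patterns. For $d=(\ln n)^{1/(R+2)}$ there are $n^{1-o(1)}$ disjoint sets, each of size $o(\ln n)$. Under independent errors, each set shows a given pattern with probability $(\zeta/\epsilon)^{m|S_i|}=n^{-o(1)}$, independently of the other sets. Both patterns then occur with probability tending to one. Since $R=O(\ln(1/\epsilon))$, the lower bounds follow.

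*Proof of the upper bounds.* Fix $a<\alpha<b$ inside $(\alpha_1,\alpha_2)$. Take independent uniform permutations $\pi_1,\dots,\pi_d$ of the nodes, with matrices $\Pi_l$. Add the edges $\{j,\pi_l(j)\}$ to a cycle and give each edge weight $\alpha/(2d)$. Repeated edges add their weights, and loops have no effect. The mean degree is at most $2d+2$, and
$$G=\alpha(\mathrm{Id}-P)+O(1/d),\qquad P=\frac1{2d}\sum_{l=1}^d(\Pi_l+\Pi_l^{-1}),$$
where the error comes from the cycle and is $O(1/d)$ in both operator norms.

With probability $1-o(1)$, for arbitrary $d=d(n)$, the norm of $P$ on vectors of zero sum is at most $C/\sqrt d$ [18]. We work on this event. We will have $d\to\infty$, so the nonzero spectrum of $G$ lies in $[a,b]$.

Put $K=\epsilon^{-1/2}$, and let $m_r$ be the supremum of $\|P^r|z(t)|\|_\infty$ while the solution is confined. Lemma 1, applied to each node with $M=\alpha$, gives for $d\ge K$ the entrywise bound
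$$|z(t)|\le\frac CK+C\int_0^te^{-2\gamma(t-t')}P|z(t')|\,dt'.$$
Multiplying by $P^r$ shows that $m_r\le C(1/K+m_{r+1})$. For each fixed $R\ge1$ we will choose $d$ so that, for large $n$,
$$m_{R+1}\le C/K, \tag{12}$$
with $C$ independent of $R$. It follows that $m_0\le C_2^R/K$ for a constant $C_2>1$. Taking
$$R=\lfloor\ln(K/2)/\ln C_2\rfloor\ge c\ln(1/\epsilon)$$
then gives $m_0\le1/2$, and hence (3). As $2K\epsilon=2\sqrt\epsilon\le\delta$, the solution holds synchrony.

For $d_{\rm all}$, take $d=\lceil n^{2/R}\rceil$. Splitting $|z|$ into its mean and a part of zero sum, and using (7), gives
$$m_{R+1}\le C/K+(C/\sqrt d)^{R+1}\sqrt n.$$
The last term tends to zero, so (12) holds for all data simultaneously.

For $d_{\rm typ}$, take $d=\lceil(\ln n)^{2/R}\rceil$ and fix the data. Let $P_l=P-(\Pi_l+\Pi_l^{-1})/(2d)$. On confined states,
$$P^{R+1}|z|\le\frac1{2d}\sum_{l,\pm}P_l^R\,\Pi_l^{\pm1}|z|+\frac Rd.$$
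It suffices to bound each entry of each term. Fix $i$ and $l$, and take the sign $+$, the other sign being symmetric. Condition on all permutations except $\pi_l$. The $i$th row $\nu$ of $P_l^R$ is then fixed. It is nonnegative, has sum at most one, and has support $U$ of size at most $(2d)^R$. On the spectral event,
$$\|\nu\|_2\le n^{-1/2}+(C/\sqrt d)^R\le C_Rd^{-R/2}.$$
We need only consider conditionings for which this bound holds.

We now resample $\pi_l$ on $U$, in the spirit of [19]. Take independent uniform permutations $\pi,\pi'$. Let $\omega$ be a permutation, determined by their restrictions to $U$, which sends $\pi(j)$ to $\pi'(j)$ for $j\in U$ and fixes every point outside $\pi(U)\cup\pi'(U)$. Given these restrictions, $\omega\pi$ is uniform among the extensions of $\pi'|_U$. It is therefore uniform, and we may take $\pi_l=\omega\pi$.

Condition on $\pi$ as well. Whatever $\pi'$ is, $\pi_l$ differs from $\pi$ in at most $2|U|$ places. Lemma 2 applies to those resulting networks that satisfy the spectral condition, with $D=1+C\sqrt{|U|}/d$. Its list is independent of $\pi'$.

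For a listed $v$, the variables $|v_{\pi'(j)}|$ form a sample without replacement. They are negatively associated, so Hoeffding's inequality holds for their nonnegatively weighted sums [20]. Their mean is at most $C/K$, and hence
$$\Pr\Big[\sum_j\nu_j|v_{\pi'(j)}|\ge\frac{C+1}K\Big]\le\exp\Big(-\frac2{K^2\|\nu\|_2^2}\Big)\le\exp\Big(-\frac{2\ln^2n}{K^2C_R^2}\Big).$$
This permits a union bound over the list, $i$, $l$ and the sign. Replacing $z(t)$ by the nearest listed vector changes the sum by at most
$$CD\|\nu\|_2\le C_R'(d^{-R/2}+d^{-1})\to0.$$
Thus (12) holds with probability $1-o(1)$, uniformly in the data. Averaging over random initial states, we find a deterministic network that holds synchrony with probability $1-o(1)$. ∎

The second line of (10) shows that the independence assumed in Theorem 1 is necessary. For a chaotic oscillator, every large admissible network of polylogarithmic mean degree has initial errors of size $\epsilon$ that drive two nodes apart. The shortcuts protect against any pattern chosen in advance, but not against all patterns at once.

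The separation in Theorem 2 may be temporary, and some oscillators recover from it. The next result shows that hypothesis (2) does not guarantee recovery.

**Theorem 3.** *For every $\beta>1$ and $d_0\ge1$ there is a smooth oscillator satisfying the standing assumptions with $\alpha_2/\alpha_1=\beta$, all of whose attractor points are sensitive, with the following properties.*

*(a) The bounds (10) remain true if holding synchrony is replaced by the sole requirement that $\max_{i,j}|x_i-x_j|\to0$.*

*(b) Fix any sufficiently small $\epsilon$, and take independent uniform initial errors of size $\epsilon$. With probability tending to one as $n\to\infty$, an admissible unweighted network of mean degree at most $d_0$ splits into two groups of $(1/2+o(1))n$ nodes that eventually stay at least a unit distance apart.*

*Proof.* We first give an oscillator in which any separation produces a large difference between some node and its neighbors. We then add variables that record such a difference permanently.

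Let $x=(\psi,v)\in\mathbb C\times\mathbb R^2$ obey
$$\dot\psi=\mathrm i\psi+(1-|\psi|^2)\psi,\qquad\dot v=V(\psi,v),$$
where $V$ is smooth and its period map on $|\psi|=1$ has a uniformly hyperbolic chaotic attractor, such as a Plykin attractor [21]. Let $\mathcal A$ be the corresponding attractor of the flow. All its points are sensitive, with a common $\delta$.

Cut off the field away from $\mathcal A$ to obtain a compactly supported $F$, with Lipschitz constant $\ell$. Take $H(x)=x$, $\alpha_1=2\ell$ and $\alpha_2=\beta\alpha_1$. Then (2) holds. On an admissible network the states remain in a fixed ball and move at bounded speed.

For initial errors at most $\epsilon$, differentiating the variance gives $\sum_i|x_i-y|^2\le n\epsilon^2e^{-2\ell t}$. In particular, $|\dot y-F(y)|\le C\epsilon$. Put $M_i=\sup_t|x_i-y|$. Bounded speed implies $M_i^3\le C\int_0^\infty|x_i-y|^2dt$, so
$$\sum_iM_i^3\le C\epsilon^2n. \tag{13}$$

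Let $\eta$ be a small constant and $\epsilon\le\eta$. Suppose that
$$\mathcal E_i(t):=\sum_jW_{ij}|x_i-x_j|\le\eta\qquad\text{for all }i,t. \tag{14}$$
Every node then stays near $\mathcal A$. In the rotating frame in which the reference phase is zero, the convex set
$$\{\,|\arg\psi|\le2\epsilon,\ \operatorname{Re}\psi\ge1-2\epsilon,\ |\psi|\le1+\epsilon\,\}$$
contains all the $\psi_i(0)$. It is preserved by the radial field and by diffusive coupling. Hence the $\psi_i$ stay within $C\epsilon$ of one another.

The $v$-component $\xi$ of $x_i-y$ therefore satisfies $\dot\xi=D_vV(y)\xi+O(\eta+|\xi|^2)$. Along a sufficiently accurate pseudo-orbit of a hyperbolic set, the linear part has an exponential dichotomy with uniform constants [22]. A bounded solution of the forced equation is then bounded by a constant times the sum of its initial norm and the supremum of the forcing. Thus $M_i\le C(\eta+M_i^2)$. So there is a constant $\delta_1$, independent of $\eta$, such that each node has either $M_i\le C\eta$ or $M_i>\delta_1$.

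Let $S$ be the set of nodes of the second kind. By (13), $|S|\le n/2$ for small $\epsilon$. For $i\in S$, apply (14) at a time when $|x_i-y|>\delta_1$. For small $\eta$ this gives
$$\sum_{j\notin S}W_{ij}\le2\eta/\delta_1<\alpha_1/2.$$
But the total weight leaving $S$ is at least $\theta_1|S|(1-|S|/n)\ge\alpha_1|S|/2$. Hence $S$ is empty, and all nodes stay within $2C\eta<\delta$ of one another. We conclude that *a separation greater than $\delta$ forces $\mathcal E_i(t)>\eta$ for some $i$ and $t$.*

Now let $\phi:\mathbb R^4\to S^4\subset\mathbb R^5$ be inverse stereographic projection, and put $\iota_i=\sum_jG_{ij}\phi(x_j)$. Since $\phi$ is bi-Lipschitz on bounded sets,
$$|\iota_i|\ge\phi(x_i)\cdot\iota_i=\tfrac12\sum_jW_{ij}|\phi(x_i)-\phi(x_j)|^2\ge c\,\mathcal E_i^2.$$
Adjoin variables $w_i\in\mathbb R^5$ and $r_i,q_i\in\mathbb R$, which do not act back on $x$:
$$\begin{aligned}\dot w_i&=-\Lambda(w_i+\iota_i),\\ \dot r_i&=g(r_i)+g_1(w_i)-(Gr)_i,\\ \dot q_i&=-q_i+2\tanh r_i\,\tanh q_i.\end{aligned}$$
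Put $\sigma_0=\alpha_1/(2d_0)$. Choose a smooth $g$ with bounded derivatives such that
$$g(0)=0>g'(0),\quad g\ge0\text{ on }(-\infty,0],\quad g(r)\ge\alpha_2r-\sigma_0/2\text{ on }[0,1],\quad g(1)>\alpha_2.$$
The smooth function $g_1\ge0$ will vanish near $0$ and be a large constant outside a small ball.

The extended system has the form (1), with attractor $\mathcal A\times\{0\}$. Its variational equation is block triangular, with added exponents $-\Lambda$, $g'(0)-\alpha$ and $-1$. So (2) still holds.

We have $|\dot\iota_i|\le C$, and therefore $|w_i+\iota_i|\le C\epsilon+C/\Lambda$. Take $\Lambda$ large and $\epsilon$ small. A violation of (14) at node $i$ then keeps $|w_i|$ above a fixed positive level for a fixed length of time.

The minimum principle gives $r_j\ge-\epsilon$ for all $j$. Consequently
$$\dot r_i\ge g(r_i)-\alpha_2\max(r_i,0)-\alpha_2\epsilon+g_1(w_i)+\sum_{j:\,r_j\ge1}W_{ij}. \tag{15}$$
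Choose $g_1$ so large above that level of $|w_i|$ that the violation drives $r_i$ to $1$. For small $\epsilon$, (15) keeps $r_i\ge1$ afterwards. Every $q_j$ retains its initial sign, and since $2\tanh^21>1$, eventually $|q_i|\ge1$ if $q_i(0)\ne0$.

The lower-bound patterns of Theorem 2, applied to the extended system, separate the $x$-components of two nodes by more than $\delta$. The initial values $q_j(0)$ are nonzero and take both signs with probability tending to one, and in the worst case we may choose them so. The network then never synchronizes. The upper bounds of Theorem 2 apply unchanged, which proves (a).

In (b) the network is connected. The inequality $G_{ii}\ge\alpha_1/2$ gives $\sigma\ge\sigma_0$. By (15), the state $r\ge1$ spreads across every edge. Eventually $|q_j|\ge1$ at every node, with the sign of $q_j(0)$. These signs are independent and fair, which proves (b). ∎

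Several questions remain. We have not matched the constants in the exponents of (10), and we have not estimated the sizes at which the slowly growing bound on $d_{\rm typ}$ becomes visible. The oscillator of Theorem 3 was built for the purpose, and we do not know whether coupled Rössler systems recover from the separations of Theorem 2. It would also be useful to have a version of Theorem 1, valid for most initial states of identical oscillators, when only the typical Lyapunov exponent in (2) is negative.
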